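# Topological and Syntactic Openness in One Variable TPTL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Timed Propositional Temporal Logic (TPTL) adds freeze variables and timing guards to Linear Temporal Logic. Krishna, Madnani, Nag and Pandya studied two restrictions of its one variable fragment, 1-TPTL. *Openness* permits only strict guards, so that the models of a formula form a topologically open set. *Partial adjacency* lets a formula use the same non-zero constant as an upper and a lower bound in only one direction of time.

We ask whether every topologically open property of 1-TPTL can be specified with strict guards. Over finite timed words, the answer depends on adjacency. For partially adjacent formulae, it is decidable whether the language is open, and every open language is recognised by an alternating timed automaton with strict guards that reads the word in the direction where adjacency is allowed. No fixed number of clocks suffices for these automata. Nor can they be replaced by Open TPTL formulae, and definability in Open TPTL is undecidable even for MITL. With adjacency in both directions, strict guards fail even for automata: some MTL formula has an open language that no two-way alternating timed automaton with strict guards recognises.

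## 1. Introduction

Metric Temporal Logic (MTL) attaches time intervals to the until and since modalities. For instance, $\Diamond_{(1,2)}a$ asks for an $a$ between one and two time units from now. Satisfiability of full MTL is undecidable [2]. It is decidable for MITL, which forbids punctual intervals such as $[1,1]$ [1]. Over finite timed words it is also decidable for future MTL [19], and more generally when punctual intervals occur in only one direction [17].

TPTL [3] stores time stamps in variables. The formula $x.\Diamond(a\wedge T-x<1\wedge\bigcirc(T-x>1))$ says that the instant one time unit from now falls strictly between an $a$ and the next event. Its guards are strict, but they are *adjacent*: the constant 1 is both an upper and a lower bound. Krishna, Madnani, Mazo and Pandya proved that non-adjacent 1-TPTL is decidable in exponential space [12]. Krishna, Madnani, Nag and Pandya [13] then showed that 1-TPTL with strict guards remains undecidable, while partially adjacent 1-TPTL is decidable over finite timed words.

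The syntax of Open TPTL in [13] has a topological motivation. A model of a formula with strict guards remains a model when its time stamps are moved slightly. This notion of openness was studied earlier for timed automata [9, 18]. A formula can have this property without having the syntax, as $\Diamond_{(0,1]}a\vee\Diamond_{[1,2)}a$ shows. Can we recognise such formulae, and can they always be rewritten with strict guards?

The second question is a timed analogue of Lyndon's preservation theorem. The closest earlier work is that of Kuperberg [14], who showed that Lyndon's theorem fails on finite untimed words. We know of no earlier treatment for timed logics.

We make three contributions, all for finite timed words and integer constants.

1. **Partial adjacency gives a preservation theorem** (Theorem 3.1). It is decidable whether a partially adjacent formula defines an open language. If it does, one can compute an equivalent one-way alternating timed automaton with strict guards. This covers future MTL, MITL with past, and partially punctual MTL.
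2. **Automata and many variables are both needed** (Theorem 4.1). Some open MITL language is not definable in Open TPTL with any number of variables, and such definability is undecidable. These two facts are obtained by transferring Kuperberg's results. We also show that no fixed number of variables suffices for the forward automata of Theorem 3.1.
3. **Preservation fails without partial adjacency** (Theorem 5.1). A disjunction of two partially adjacent MTL formulae can define an open language that no alternating automaton with strict guards recognises, even with two-way movement and arbitrarily many variables. The proof uses the monotone circuit lower bound of Cavalar et al. [4].

The third result has no untimed counterpart, since every monotone regular language has an automaton whose transitions are monotone [14, Lemma 2.4].

## 2. Preliminaries

Let $\Sigma$ be a finite set of propositions and $\Gamma=2^\Sigma\setminus\{\emptyset\}$. A *timed word* is a pair $\rho=(\sigma,\tau)$, where $\sigma\in\Gamma^n$, $n\ge1$, and the *timing* $\tau\in\mathbb R^n$ satisfies $0=\tau_1\le\dots\le\tau_n$. It is *strict* if its time stamps are distinct. We write $[n]=\{1,\dots,n\}$.

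The timings of each $\sigma$ carry the Euclidean topology. A language $L$ is *open* if, for every $\sigma$, the set $\{\tau:(\sigma,\tau)\in L\}$ is open in the space of timings of $\sigma$. The closure $\overline L$ is likewise taken for each $\sigma$ separately.

### 2.1 Timed Propositional Temporal Logic

We use negation normal form:
$$\varphi::=\top\mid\bot\mid a\mid\neg a\mid T-x\bowtie c\mid x.\varphi\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\varphi\,\mathsf U\,\varphi\mid\varphi\,\mathsf S\,\varphi\mid\Box\varphi\mid\boxminus\varphi .$$
Here $c\in\mathbb Z$. A guard is an *upper bound* if $\bowtie$ is $<$ or $\le$, and a *lower bound* if it is $>$ or $\ge$. An interval guard abbreviates a conjunction of such bounds.

The quantifier $x.$ stores the current time stamp in $x$, and $T$ denotes the current time stamp. The temporal modalities exclude the current position. Formulae have no free variables, and $L(\varphi)$ consists of the timed words satisfying $\varphi$ at position 1. We write $\Diamond\varphi=\top\,\mathsf U\,\varphi$, $\bigcirc\varphi=\bot\,\mathsf U\,\varphi$ and $\ominus\varphi=\bot\,\mathsf S\,\varphi$.

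General negation is an abbreviation, using $\neg(\varphi\,\mathsf U\,\psi)\equiv\Box\neg\psi\vee(\neg\psi\,\mathsf U\,(\neg\varphi\wedge\neg\psi))$ and the other usual dualities. It exchanges upper and lower bounds.

### 2.2 Subclasses of TPTL

The fragment with one variable is 1-TPTL. It contains MTL, through $\varphi\,\mathsf U_I\,\psi=x.(\varphi\,\mathsf U\,(\psi\wedge T-x\in I))$ and its mirror image. The following classes are those of [13], restated for one-sided guards.

- **OpTPTL** allows only the *strict* guards $T-x<c$ and $T-x>c$. Its one variable fragment is OpTPTL$^1$.
- A 1-TPTL formula is in **NA$^-$** if no quantifier binds an upper and a lower bound with the same constant $c<0$. It is in **NA$^+$** if this holds for $c>0$.
- A formula is **partially adjacent** if it is in NA$^-$ or in NA$^+$.

Thus NA$^-$ allows adjacency in the future, and NA$^+$ allows it in the past. Each of these two classes is closed under Boolean operations and untimed modalities.

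### 2.3 Open Automata

An *open automaton* is a two-way alternating timed automaton with strict guards. We write its clocks as freeze variables. It has finitely many variables and states, an initial state $q_0$, and a formula $\delta(q)$ for each state $q$. This formula is built by $\wedge$, $\vee$ and freeze quantifiers from the following atoms:

- $\top$, propositions, the position tests $\mathsf{first}$ and $\mathsf{last}$, and their negations;
- strict guards;
- moves $\bigcirc q'$ and $\ominus q'$.

On a timed word, consider triples $(q,i,\nu)$, where $i$ is a position and $\nu$ maps each variable to the position where it was frozen. The *winning* triples form the least set that contains $(q,i,\nu)$ whenever $\delta(q)$ holds at $i$ under $\nu$. Here $\bigcirc q'$ holds at $i$ under $\nu'$ if position $i+1$ exists and $(q',i+1,\nu')$ is in the set, and similarly for $\ominus q'$. The word is accepted if $(q_0,1,\nu)$ is winning, where $\nu$ maps every variable to 1.

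A *forward* automaton does not use $\ominus$. A *backward* automaton is the mirror image of a forward one, and starts at the last position. A two-way automaton can simulate it by first walking to that position.

**Lemma 2.1.**

1. Every OpTPTL formula has an equivalent open automaton.
2. Fix an open automaton. For each $\sigma$, acceptance of $(\sigma,\tau)$ is computed by a monotone circuit of size polynomial in $|\sigma|$, whose inputs are inequalities $\tau_j-\tau_i<c$ and $\tau_j-\tau_i>c$. In particular, its language is open.

*Proof.* (1) Replace $\varphi\,\mathsf U\,\psi$ by $\bigcirc q$, where $\delta(q)=\psi\vee(\varphi\wedge\bigcirc q)$. Replace $\Box\varphi$ by $\mathsf{last}\vee\bigcirc q$, where $\delta(q)=\varphi\wedge(\mathsf{last}\vee\bigcirc q)$. The past modalities are symmetric.

(2) With $k$ variables there are $O(|\sigma|^{k+1})$ triples. The least fixed point is reached within that many rounds, and each round takes a bounded number of monotone gates per triple. ∎

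## 3. Openness Checking for Partially Adjacent 1-TPTL

This section proves the preservation theorem.

**Theorem 3.1.** Over finite timed words, it is decidable whether a partially adjacent formula $\varphi$ defines an open language. The language is open if and only if an open automaton recognises it. In that case such an automaton can be computed. It can be taken to be forward if $\varphi\in\mathrm{NA}^-$, and backward if $\varphi\in\mathrm{NA}^+$.

We first translate NA$^-$ into an intermediate model that measures time only forwards. We then prove a separation theorem for that model.

### 3.1 Forward Specifications

Given $K\ge1$, the *regions* are $\{0\},(0,1),\{1\},\dots,\{K\},(K,\infty)$. Write $\mathrm{reg}(t)$ for the region containing $t\ge0$.

A *forward specification* $A$ consists of a bound $K$, a finite set $\Lambda$ of labels, a map $\pi:\Lambda\to\Gamma$, and a complete deterministic finite automaton $D_A$. For $\lambda\in\Lambda^n$ and a timing $\tau$, the *view from position $i$* is the word
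$$(\lambda_1,-)\cdots(\lambda_{i-1},-)\;(\lambda_i,\mathrm{reg}(0))\,(\lambda_{i+1},\mathrm{reg}(\tau_{i+1}-\tau_i))\cdots(\lambda_n,\mathrm{reg}(\tau_n-\tau_i)).$$
We put $(\sigma,\tau)\in L(A)$ if there is a labelling $\lambda$ with $\pi(\lambda)=\sigma$ such that $D_A$ accepts the view from every position.

The reductions in [12, 13] insert extra positions into a word. We must avoid this, because an automaton can only freeze time stamps that occur in its input. For partially punctual MTL, a reduction without extra positions is given in [17]. The next lemma provides one for all of NA$^-$.

**Lemma 3.2.** From $\varphi\in\mathrm{NA}^-$ one can compute a forward specification with language $L(\varphi)$.

*Proof.* Assume that $\varphi$ begins with a freeze quantifier. Let $K\ge1$ bound the absolute values of its constants.

**(1) Flattening.** Introduce a proposition $b_\theta$ for each subformula $x.\theta$. Obtain $\theta^\circ$ from $\theta$ by replacing its maximal freeze subformulae with their propositions. These propositions occur positively. Hence $\varphi$ holds if and only if the word can be labelled so that the proposition for $\varphi$ holds at position 1, and $x.\theta^\circ$ holds wherever $b_\theta$ does. We treat each $\theta$ separately.

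For a position $i$, let $w(i)$ be the word whose $j$-th letter records the propositions at $j$, whether $j=i$, and the set of guards of $\theta^\circ$ satisfied by $\tau_j-\tau_i$. Reading guards as propositions, as in [12], gives a regular language $R$ such that $x.\theta^\circ$ holds at $i$ if and only if $w(i)\in R$. The language $R$ is closed under adding guards to letters.

Let $h$ be the syntactic morphism of $R$, onto the finite monoid $M$. Put $m\le m'$ if $umv\in h(R)$ implies $um'v\in h(R)$ for all $u,v\in M$. This is a partial order, and adding guards to a word can only increase its image.

**(2) Anchors.** Choose a set of positions, called *anchors*, containing the first and the last position. Let $i^-\le i\le i^+$ be the nearest anchors on either side of $i$. Define $\tilde w(i)$ like $w(i)$, except that a guard with a negative constant is recorded at $j$ exactly when both $\tau_j-\tau_{i^-}$ and $\tau_j-\tau_{i^+}$ satisfy it. Guards are convex, so $\tilde w(i)\in R$ implies $w(i)\in R$ for every choice of anchors.

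We claim that the anchors can be chosen so that $h(\tilde w(i))=h(w(i))$ for all $i$, with at most $2K|M|$ anchors in each time interval $[t,t+1)$, $t\in\mathbb N$.

Fix $t$ and let $i$ range over the positions with $\tau_i\in[t,t+1)$. For $c\in[K]$, let $W_c$ be the set of positions with time stamps in $[t-c,t-c+1)$. Outside these sets, $\tau_j-\tau_i$ is either always below $-K$ or always above $-1$. So there, no guard with a negative constant depends on $i$.

For $j\in W_c$ we have $\tau_j-\tau_i\in(-c-1,-c+1)$, so only guards with constant $-c$ depend on $i$. Since $\varphi\in\mathrm{NA}^-$, these are all upper bounds or all lower bounds. As $i$ increases, the factor of $w(i)$ on $W_c$ therefore only gains guards or only loses them. Its image $m_c(i)\in M$ is monotone in $i$, and changes at most $|M|-1$ times.

Split the range of $i$ into at most $K|M|$ intervals on which every $m_c$ is constant, and make their endpoints anchors. Then $i^-$, $i$ and $i^+$ lie in the same interval. On each $W_c$, the word $\tilde w(i)$ agrees with $w(i^-)$ or with $w(i^+)$. Elsewhere it agrees with $w(i)$. This proves the claim.

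**(3) Labels.** Let $N=2K|M|(K+1)+1$. The label of position $j$ records $\sigma_j$ and whether $\tau_{j+1}=\tau_j$. For each $\theta$, it also records whether $b_\theta$ holds, whether $j$ is an anchor, and the regions of the distances from $j$ to the next $N$ anchors, as far as they exist. We require the first and last positions to be anchors. We also require the $N$-th anchor after $j$, if there is one, to be at distance greater than $K$. The anchors of step (2) meet these requirements. The requirements at $j$, and the correctness of the timing information in its label, are regular properties of the view from $j$.

When all labels are correct, $\tilde w(i)$ can be read from the view from $i$:

- A guard with a non-negative constant is decided by the view when $j\ge i$, and by the bits recording equal time stamps when $j<i$.
- A guard with a negative constant, applied to $\tau_j-\tau_\ell$ for $\ell\in\{i^-,i^+\}$, is trivial when $j\ge\ell$. Otherwise it is decided by the label of $j$ and the number of anchors in $(j,\ell]$, counted up to $N$.

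This relabelling is first-order definable on the view. Hence "if $b_\theta$ holds at $i$, then $\tilde w(i)\in R$" is a regular property of the view. Let $D_A$ check all these properties, together with the condition at position 1. Steps (1) and (2) give $L(A)=L(\varphi)$. ∎

### 3.2 Separation by Open Automata

**Proposition 3.3.** For forward specifications $A$ and $B$, the following are equivalent:

- (a) $L(A)\cap\overline{L(B)}=\emptyset$.
- (b) Some forward open automaton accepts every word of $L(A)$ and no word of $L(B)$.

These conditions are decidable, and the automaton can be computed when it exists.

The proof runs $A$ on a word and $B$ on an infinitesimal perturbation of it. Under (a) they cannot both accept, and at each moment boundedly many earlier positions suffice to explain why. The automaton keeps those positions in its variables.

We use the region words of [16, 19], with a second level for infinitesimals. Obtaining a separator from an invariant follows an idea of Czerwiński et al. [6]. The automaton plays a monotone Karchmer–Wigderson game [10], as in monotone interpolation [11].

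*Proof.* Lemma 2.1 shows that (b) implies (a). For the rest, enlarge the bounds so that $A$ and $B$ use the same $K$.

**(1) Configurations.** Let $\mathbb T=\{r+s\varepsilon:r,s\in\mathbb R\}$, ordered lexicographically, so that $\varepsilon$ is a positive infinitesimal. Put $\mathrm{st}(r+s\varepsilon)=r$. The map $\mathrm{reg}$ extends to non-negative elements of $\mathbb T$ by comparison with the integers.

A *configuration* consists of a state $p$ of $D_A$, a state $q$ of $D_B$, and a list of *tokens* $(z_i,p_i,q_i)$, $i\in[m]$. Here $z_1\le\dots\le z_m$ lie in $\mathbb T$, and $p_i,q_i$ are states of $D_A,D_B$. The initial configuration has the two initial states and no tokens.

A *step* chooses a time $z\ge z_m$, arbitrary if $m=0$, and labels $\lambda$ of $A$ and $\mu$ of $B$ that project to the same letter. It does three things in order:

1. It appends the token $(z,p,q)$.
2. In every token, it advances $p_i$ by the letter $(\lambda,\mathrm{reg}(\mathrm{st}(z-z_i)))$ and $q_i$ by $(\mu,\mathrm{reg}(z-z_i))$.
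3. It advances $p$ by $(\lambda,-)$ and $q$ by $(\mu,-)$.

A configuration is *accepting* if all states in its tokens are final. It is *dead* if no non-empty sequence of steps leads from it to an accepting configuration. Every successor of a dead configuration is dead and not accepting.

Under (a), the initial configuration is dead. Indeed, suppose that steps at times $z_i=r_i+s_i\varepsilon$, with labels projecting to $\sigma$, lead to acceptance. Translate so that $z_1=0$. Token $i$ has read the two views from $i$. Hence $(\sigma,r)\in L(A)$, and $(\sigma,r+\eta s)\in L(B)$ for all sufficiently small real $\eta>0$. This contradicts (a).

**(2) Shapes.** Translate a configuration with $m\ge1$ so that $z_m=0$. Call a token *old* if $\mathrm{st}(z_i)<-K$, and *young* otherwise. An old token reads the region $(K,\infty)$ in both components at all later steps.

Write the time of a young token as $-d+f+s\varepsilon$, with $d\in\{0,\dots,K\}$ and $f\in[0,1)$. Group the young tokens by increasing $f$, and subdivide each group by increasing $s$. For each occurring pair $(f,s)$, record the set of triples $(d,p_i,q_i)$. Mark the set for $(0,0)$ with a star. This gives a word of words over a finite alphabet. The *shape* consists of this object, the states $p,q$, and the set of state pairs of old tokens. If $m=0$, the shape is just $(p,q)$.

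Two configurations of the same shape are both dead or both not dead. To see this, choose an increasing bijection $g$ of $\mathbb R$, with $g(0)=0$ and $g(r+1)=g(r)+1$, that matches their values of $f$. For each $f\in[0,1)$ choose an increasing bijection $g_f$ of $\mathbb R$ that matches the corresponding values of $s$. The star ensures $g_0(0)=0$. Define
$$G(r+s\varepsilon)=g(r)+g_{r-\lfloor r\rfloor}(s)\,\varepsilon .$$
This increasing bijection of $\mathbb T$ fixes 0, commutes with adding 1, and satisfies $\mathrm{st}\circ G=g\circ\mathrm{st}$. It therefore preserves $\mathrm{reg}(z'-z)$ and $\mathrm{reg}(\mathrm{st}(z'-z))$. It maps the young tokens of the first configuration onto those of the second, up to repetitions. Applying $G$ to the times of the steps turns an accepting continuation of the first into one of the second.

**(3) Small dead configurations.** There is a number $k$ such that every dead configuration can be reduced, by deleting tokens, to a dead configuration with at most $k$ tokens.

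Otherwise there is an infinite sequence of dead configurations, each minimal under deletion, with strictly increasing positive numbers of tokens. Apply Higman's lemma twice. We find $\gamma$ earlier than $\gamma'$ in the sequence, with the same $p,q$ and the same old state pairs, such that the word of words of $\gamma$ embeds in that of $\gamma'$. The embedding matches the stars. In $\gamma'$, keep one token for each triple of each matched set, and one old token for each old state pair. The result has the shape of $\gamma$, so it is dead. It has no more tokens than $\gamma$, which contradicts the minimality of $\gamma'$.

**(4) Types.** A *table* of size $m$ is a family $(\mathrm{reg}(t_j-t_i))_{i<j}$ for some reals $t_1\le\dots\le t_m$. An ordered pair of regions $(I,J)$ *clashes* if some strict guard with constant in $\{0,\dots,K\}$ is true on $I$ and false on $J$. A *type* consists of states $p,q$, state pairs $(p_i,q_i)_{i\in[m]}$, and tables $\alpha,\beta$ of size $m$ such that no $(\alpha_{ij},\beta_{ij})$ clashes. The types of each size can be listed effectively, by solving linear inequalities.

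Every configuration has a type, given by $\alpha_{ij}=\mathrm{reg}(\mathrm{st}(z_j-z_i))$ and $\beta_{ij}=\mathrm{reg}(z_j-z_i)$. Here $\beta$ is realised by substituting a small positive real for $\varepsilon$.

Conversely, every type arises in this way. Let $t$ and $t'$ realise $\alpha$ and $\beta$, and put $z_i=t_i+(t'_i-t_i)\varepsilon$. Let $i<j$ and $0\le c\le K$. If $t_j-t_i\ne c$, then both $z_j-z_i$ and $t'_j-t'_i$ lie strictly on the same side of $c$ as $t_j-t_i$, the latter because there is no clash. If $t_j-t_i=c$, then $z_j-z_i-c=(t'_j-t'_i-c)\varepsilon$. So the $z_i$ are non-decreasing and have the required tables.

The type determines the shape. The entries $\alpha_{im}$ identify the young tokens and their integers $d_i$. For young tokens $i<j$, comparing $\mathrm{st}(z_j-z_i)$ and $z_j-z_i$ with $d_i-d_j$ gives the order of their values of $f$ and, when these agree, of $s$. Hence being dead depends only on the type.

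**(5) Invariants.** An *$A$-move* from a type $S$ on a letter $a$ is a label of $A$ projecting to $a$, together with an extension of $\alpha$ to a table of size $m+1$. A *$B$-move* is defined in the same way from $\beta$. If none of their new entries clash, two such moves determine a *successor* type $S'$ by the rules of step (1).

An *invariant* is a finite set $\mathcal I$ of types that contains the initial type and has the following property. Every successor of a member of $\mathcal I$ is not accepting, and can be reduced to a member of $\mathcal I$ by deleting tokens.

Under (a), the types of dead configurations with at most $k$ tokens form an invariant. Let $S$ be such a type and $S'$ a successor. Realise $S'$ by a configuration $\gamma'$. The first $m$ times of $\gamma'$, with the states of $S$, form a configuration of type $S$. This configuration is dead, and $\gamma'$ is one of its successors. So $\gamma'$ is dead and not accepting, and step (3) applies to it.

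**(6) The automaton.** We now derive (b) from any invariant $\mathcal I$. Let $k$ bound the number of tokens in its types. The automaton has $k$ variables. A state is a type $S\in\mathcal I$ with an assignment of distinct variables to its tokens. The initial state is the initial type. On the letter $a$, the transition formula is
$$\bigvee_{A\text{-moves on }a}\ \ \bigwedge_{B\text{-moves on }a}\ \xi ,$$
where $\xi$ depends on the two moves as follows.

- If some $(\alpha_{i,m+1},\beta_{i,m+1})$ clashes, then $\xi$ is a strict guard witnessing this clash, applied to the variable of token $i$.
- Otherwise let $S'$ be the successor, and fix a reduction $S''\in\mathcal I$ of it. Put $\xi=(\mathsf{last}\wedge\chi)\vee\bigcirc S''$, where $\chi$ is $\top$ if all $D_A$-states in the tokens of $S'$ are final, and $\bot$ otherwise. Retained tokens keep their variables. If the new token is retained, it receives an unused variable, which is frozen before the move.

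Fix a word of $L(A)$ and a labelling witnessing this. Call a triple $(S,j,\nu)$ *$A$-faithful* if three conditions hold:

- the variables of the tokens point to positions $i_1<\dots<i_m<j$;
- $\alpha$ is the table of these positions;
- $p$ and $p_l$ are the states of $D_A$ after the first $j-1$ letters of the views from $j$ and from $i_l$, respectively.

Every $A$-faithful triple is winning, by downward induction on $j$. Choose the $A$-move given by the actual label and time stamp at $j$, and consider any $B$-move. If there is a clash, its guard is true, because it is true on the $\alpha$-entry. Without a clash, either $j$ is last and $\chi=\top$, or the next triple is $A$-faithful.

Now fix a word of $L(B)$ with a witnessing labelling, and define $B$-faithful triples using $\beta$ and $D_B$. No such triple is winning, again by downward induction. Against any $A$-move, choose the actual $B$-move. If there is a clash, its guard is false. If there is no clash and $j$ is last, all $D_B$-states in the tokens of $S'$ are final. Since $S'$ is not accepting, $\chi=\bot$. In the remaining case the next triple is $B$-faithful.

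The initial triple is faithful in both cases, so (b) holds.

**(7) Decidability.** We have shown that (a), (b) and the existence of an invariant are equivalent. Whether a finite set of types is an invariant is decidable. For each $\sigma$, whether (a) fails on the timings of $\sigma$ is a sentence of linear real arithmetic. Search in parallel for an invariant and for such a $\sigma$. Exactly one search succeeds, and an invariant yields the automaton. ∎

### 3.3 Proof of Theorem 3.1

Let $\varphi\in\mathrm{NA}^-$. Lemma 3.2 gives forward specifications $A$ for $\varphi$ and $B$ for $\neg\varphi$. The language $L(\varphi)$ is open exactly when $L(A)\cap\overline{L(B)}=\emptyset$. Proposition 3.3 decides this, and its automaton recognises exactly $L(\varphi)$. Conversely, every open automaton has an open language by Lemma 2.1.

For $\varphi\in\mathrm{NA}^+$, reverse each word and give it the time stamps $\tau_n-\tau_{n+1-i}$. This map is a homeomorphism. The reversed language is defined by asserting the mirror image of $\varphi$ at the last position, which is an NA$^-$ formula. Apply the first case and mirror the automaton. ∎

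**Remark.** No primitive recursive procedure decides openness. For a future MTL formula $\varphi$, all models of $\bigcirc_{[1,1]}\varphi$ have $\tau_2=1$. Its language is therefore open exactly when $\varphi$ is unsatisfiable, and the lower bound of [19] applies.

## 4. Expressiveness of Strict Guards

Theorem 3.1 starts from a formula with one variable and produces an automaton with many. We show that both changes are needed.

**Theorem 4.1.** Over finite timed words:

1. Some future MITL formula has an open language but is not equivalent to any OpTPTL formula, even on strict words.
2. Given a future MITL formula with an open language, it is undecidable whether it is equivalent to an OpTPTL formula. The same holds for OpTPTL$^1$.
3. For every $k\ge2$, some NA$^-$ formula has an open language that no forward open automaton with fewer than $k$ variables recognises.

### 4.1 Positive First-Order Logic

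A language over the alphabet $2^P$ is *monotone* if it is closed under adding propositions to letters. The logics FO$^+$ and LTL$^+$ are first-order logic on words and future LTL, in which propositions occur only positively.

**Theorem 4.2** ([14]; [15, Theorem 20]). Over finite words on alphabets $2^P$:

1. Some monotone first-order definable language is not FO$^+$-definable.
2. FO$^+$-definability of regular languages is undecidable.
3. FO$^+$ and LTL$^+$ define the same languages.

We also use the effective equivalence of aperiodicity, first-order definability and LTL-definability [7]. Monotonicity and first-order definability are decidable for regular languages [14, 7], and both are necessary for FO$^+$-definability. So Theorem 4.2(2) remains true for monotone languages given by LTL formulae.

### 4.2 Proof of Theorem 4.1

**Parts (1) and (2).** Let $P=\{p_1,\dots,p_s\}$, and let $X\subseteq(2^P)^+$ be monotone and defined by an LTL formula $\lambda$. A timed word with letters $(a_1\cdots a_s)^m e$ encodes a word $u$ of length $m$: the letter $u_j$ contains $p_l$ exactly when the delay after the $j$-th $a_l$ differs from 1. Let $L_X$ consist of the encodings of words of $X$. It is open because $X$ is monotone.

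To define $L_X$, relativise $\lambda$ to the positions labelled $a_1$, replace $p_l$ by
$$\bigcirc^{l-1}\big(\bigcirc_{[0,1)}\top\vee\bigcirc_{(1,\infty)}\top\big),$$
and add an untimed formula for the sequence of letters. This is a future MITL formula. If $X$ is FO$^+$-definable, then $\lambda$ can be chosen in LTL$^+$, and the same construction gives an OpTPTL$^1$ formula.

Conversely, suppose that $\psi\in\mathrm{OpTPTL}$ defines $L_X$ on strict words. Encode $u$ using only the delays 1 and $1+\eta$, where $\eta=1/(2sm)$. Call the latter delays *long*. For positions $i\le j$ and integers $c$,
$$\tau_j-\tau_i<c\iff j-i<c,$$
$$\tau_j-\tau_i>c\iff j-i>c,\ \text{ or }\ j-i=c\text{ and some delay between them is long}.$$
Translate $\psi$ into first-order logic over positions and substitute these equivalences. The predicate "long" occurs only positively. Every position except the last is a position of $u$ paired with an index $l\in[s]$. Expanding each quantifier over these finitely many cases gives an FO$^+$ definition of $X$.

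Thus $L_X$ is definable in OpTPTL, or in OpTPTL$^1$, exactly when $X$ is FO$^+$-definable. Parts (1) and (2) follow from Theorem 4.2.

**Part (3).** We define the language, show that it is in NA$^-$, and then prove the lower bound.

*The language.* A proposition $\sharp$ divides a word into rows $0,1,\dots$, each beginning with $\sharp$. Another proposition *marks* some positions. Write $\mathrm{nx}(i)=j$ if $j$ lies in the row after that of $i$ and $\tau_{j-1}<\tau_i+1<\tau_j$. Call $i$ *loose* if $\mathrm{nx}(i)$ is defined. Let $L_k$ consist of the words beginning with $\sharp$ in which

- (i) some row has more than $2k$ loose positions, or
- (ii) for some $r\ge1$, the position $\mathrm{nx}^r(i)$ is defined and marked for every marked $i$ in row 0.

For fixed letters this is a positive combination of strict inequalities. So $L_k$ is open.

*Definability.* For a formula $\chi$, put $\zeta=\chi\wedge T-x>1\wedge\ominus(T-x<1)$. Then
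$$x.\Big(\neg\sharp\ \mathsf U\ \big(\sharp\wedge(\zeta\vee(\neg\sharp\ \mathsf U\ (\neg\sharp\wedge\zeta)))\big)\Big)$$
says that $\mathrm{nx}(i)$ is defined and satisfies $\chi$. Its new guards use only the constant 1. With untimed modalities we can therefore express (i) in NA$^-$. We can also express the rank of a loose position among those of its row, up to $2k$.

Suppose (i) fails. Row $r$ determines a partial map $g_r$ on $[2k]$, which sends the rank of $i$ to that of $\mathrm{nx}(i)$ when both are loose. It also determines the set $M_r$ of ranks of those $i$ for which $\mathrm{nx}(i)$ is marked. Each possible value of $(g_r,M_r)$ is expressible at the start of the row. Condition (ii) says that the marked positions of row 0 are loose and that, for some $r\ge0$, the map $g_{r-1}\circ\dots\circ g_0$ sends all their ranks into $M_r$.

The maps $g_r$ are non-decreasing. Non-decreasing partial maps of a finite chain form an aperiodic monoid, since every orbit is monotone. So this condition on the sequence of rows is LTL-definable, and $L_k$ is definable in NA$^-$.

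*A family of words.* Let $N$ be large. A *column* is a pair $(a,v)\in[k]\times[kN]$. Give the columns offsets $\theta_{a,v}\in(0,1)$ that increase lexicographically. Let
$$H=\{t\in[kN]^k: t_1+\dots+t_k=kN\}=\{h^1,\dots,h^R\}.$$
For $t\in[kN]^k$, let $C(t)=\{(a,t_a):a\in[k]\}$. Choose $\eta>0$ so that $2R\eta$ is smaller than every gap between the numbers $0$, $1$ and $\theta_{a,v}$.

For a set of columns $C\supseteq C(t)$, define a word $\rho(t,C)$ with rows $0,\dots,R$.

- Row $r$ starts with an unmarked $\sharp$ at time $r$.
- Row 0 has $k$ further positions, all marked, at the times $\theta_{a,t_a}$.
- Row $r\ge1$ has one further position for each column $(a,v)$, marked exactly when $v=h^r_a$. Its time is $r+\theta_{a,v}$, increased by $r\eta$ if the column is in $C$.

Outside the last row, the loose positions are those in columns of $C$, and $\mathrm{nx}$ follows these columns. Hence, if $|C|\le2k$,
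$$\rho(t,C)\in L_k\iff t\in H.\tag{4.1}$$

Identify positions by row and column, counting the $\sharp$ positions as one more column. If $C\subseteq C'$, then
$$\text{a strict guard between shared positions that holds in }\rho(t,C)\text{ also holds in }\rho(t',C').\tag{4.2}$$
For different columns, the two distances lie strictly between the same consecutive integers. Within a column, either they are equal, or the first is an integer and the second differs from it by less than 1.

*The lower bound.* We use the corner argument of Chandra, Furst and Lipton [5]. Suppose that a forward open automaton with fewer than $k$ variables recognises $L_k$. Let $E(t,C)$ be the set of pairs $(q,\nu)$, with $\nu$ taking values among the $k+1$ positions of row 0, such that $(q,k+2,\nu)$ is winning in $\rho(t,C)$. Guards between positions of row 0 have the same values in all our words. Acceptance is therefore a fixed monotone function of $E(t,C)$.

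Colour $t\in H$ by $E(t,C(t))$, and give $z\in[N]^{k-1}$ the colour of $(z,kN-\sum_a z_a)$. The number of colours does not depend on $N$. Gallai's theorem [8] says that, for a fixed number of colours, every colouring of a sufficiently large grid contains a monochromatic translated and dilated copy of any fixed finite pattern. So for large $N$ there are $z$ and $d\ge1$ such that $z,z+de_1,\dots,z+de_{k-1}$ lie in $[N]^{k-1}$ and share a colour $E$. Here the $e_a$ are unit vectors.

Put $t=(z,kN-\sum_a z_a-d)$. Then $t\notin H$, while each $t^a=t+de_a$, $a\in[k]$, lies in $H$ and has colour $E$. The set $C=\bigcup_a C(t^a)$ has $2k$ elements and contains $C(t)$.

Take $(q,\nu)\in E$. There are fewer than $k$ variables, so for some $a$ the map $\nu$ avoids the $a$-th marked position of row 0. All other positions are shared by $\rho(t^a,C(t^a))$ and $\rho(t,C)$, and a forward automaton never returns to the avoided one. By (4.2), $(q,\nu)\in E(t,C)$.

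Thus $E\subseteq E(t,C)$. Since $\rho(t^1,C(t^1))$ is accepted, so is $\rho(t,C)$. This contradicts (4.1). ∎

## 5. Openness without Partial Adjacency

We now show that the preservation theorem does not extend to adjacency in both directions.

**Theorem 5.1.** There are MTL formulae $\varphi^-\in\mathrm{NA}^-$ and $\varphi^+\in\mathrm{NA}^+$ such that $L(\varphi^-\vee\varphi^+)$ is open, but no open automaton agrees with it on all strict finite timed words.

By Lemma 2.1, open automata yield small monotone circuits. We make an MTL formula evaluate a monotone function that has no such circuits.

### 5.1 The Odd Factor Function

Read $u\in\{0,1\}^{n^2}$ as a bipartite graph with $n$ vertices on each side. Let $\mathrm{Odd}_n(u)=1$ if every connected component has an even number of vertices. This function is monotone, and it depends on every variable.

**Theorem 5.2** ([4, Theorem 2]). There is $\kappa>0$ such that, for all large $n$, monotone circuits for $\mathrm{Odd}_n$ have size at least $2^{n^\kappa}$.

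The same paper uses a standard depth reduction to obtain smaller constant-depth circuits with negation. We need a uniform version, so we give the construction. Fix a rational $\epsilon$ with $0<\epsilon<\min(\kappa,1)$.

**Lemma 5.3.** There is a constant $d$ such that a Boolean formula $F_n$ of depth $d$ for $\mathrm{Odd}_n$ can be constructed in time $2^{O(n^\epsilon\log n)}$. Its level 0 consists of literals. For $h\ge1$, the gates at level $h$ are all conjunctions or all disjunctions, and their children are at level $h-1$.

*Proof.* Let $b=\lceil(2n)^\epsilon\rceil$. Two vertices are at distance at most $b^{h+1}$ exactly when they are joined by $b$ successive hops of distance at most $b^h$. This is a disjunction of $(2n)^{b-1}$ conjunctions of $b$ terms. After $\lceil1/\epsilon\rceil$ rounds we have a formula for connectivity.

The parity of $b^{h+1}$ bits has a disjunctive normal form of size at most $b2^b$ in the parities of $b$ blocks. The same number of rounds therefore gives the parity of $2n$ bits. Now state that every vertex is connected to an even number of vertices, itself included. Express constants using $u_1$ and $\neg u_1$, push negations to the leaves, and insert unary gates to obtain the levels. ∎

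### 5.2 Proof of Theorem 5.1

**(1) A machine.** Fix a deterministic one-tape Turing machine $\mathcal M$ that, on input $1^n$, *announces* $F_n$ in prefix order and then halts. It announces a gate of level $h$ by spending one step in a state $g_h$. It announces $u_j$ or $\neg u_j$ by spending one step in a state $g_+$ or $g_-$, with its head on cell $j$. These states have no other use. The machine can first write $F_n$ on a track of its tape and then read it off. So it runs in time $2^{O(n^\epsilon\log n)}$.

**(2) Grid words.** A *grid word* is a strict timed word with two properties.

- Its letters list, row by row, the configurations of the complete computation of $\mathcal M$ on some input $1^n$, $n\ge1$. Every row has the same number $W$ of cells, enough to contain the input and all visited cells. The first cell of each row is flagged with $\sharp$, and the state is written on the cell under the head.
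- It satisfies $\tau_{i+W}=\tau_i+2$ whenever position $i+W$ exists.

Grid words are defined by a conjunction $\psi^-\wedge\psi^+$ of MTL formulae. The formula $\psi^-\in\mathrm{NA}^-$ makes the following assertions.

- The word is strict, consists of cell symbols, and begins with $\sharp$.
- Consecutive flags are exactly 2 apart.
- The first row is an initial configuration. The halting state occurs in the last row and only there. The head never leaves a row.
- Every position outside the last row is followed, exactly 2 later, by a position carrying the symbol that $\mathcal M$ prescribes from that cell and its neighbours.

The formula $\psi^+\in\mathrm{NA}^+$ says that every position outside the first row is preceded, exactly 2 earlier, by a position outside the last row.

Together these conditions make translation by 2 an order-preserving bijection from each row to the next. So all rows have the same width and form the required computation. Conversely, every grid word satisfies both formulae.

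**(3) Evaluating $F_n$.** In a grid word, $W\ge n^2$, since every variable is announced. For $j\le n^2$, put $u_j(\tau)=1$ exactly when no position has time stamp $\tau_j+1$. By periodicity, $\neg\Diamond_{[1,1]}\top$ has the value $u_j(\tau)$ at cell $j$ of every row except the last.

Write $g_0=g_+\vee g_-$ and define
$$e_0=(g_+\wedge\neg\Diamond_{[1,1]}\top)\vee(g_-\wedge\Diamond_{[1,1]}\top),$$
$$e_h=\begin{cases}(\neg g_h)\ \mathsf U\ (g_{h-1}\wedge e_{h-1})&\text{if level }h\text{ consists of disjunctions},\\ \neg\big((\neg g_h)\ \mathsf U\ (g_{h-1}\wedge\neg e_{h-1})\big)&\text{otherwise.}\end{cases}$$
The children of a gate at level $h$ are the nodes of level $h-1$ announced after it and before any further gate of level $h$. By induction, $e_h$ gives the value of each node of level $h$ at the position announcing it. Hence $\mathrm{val}=\Diamond(g_d\wedge e_d)$ holds in a grid word exactly when $\mathrm{Odd}_n(u(\tau))=1$.

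Let $\mathrm{str}$ say that the word is strict, which needs only the constant 0. Put
$$\varphi^-=\mathrm{str}\wedge(\neg\psi^-\vee\mathrm{val}),\qquad\varphi^+=\mathrm{str}\wedge\neg\psi^+ .$$
Then $L=L(\varphi^-\vee\varphi^+)$ consists of all strict words except the grid words with $\mathrm{Odd}_n(u(\tau))=0$.

**(4) The language is open.** Fix $\sigma$. Its strict timings form an open set. If $\sigma$ does not list a computation as in step (2), they all belong to $L$. Otherwise $\sigma$ determines $n$ and $W$, and the timings removed are those in
$$Z=\{\tau:\ \tau_{i+W}=\tau_i+2\text{ for all }i,\ \text{ and }\ \mathrm{Odd}_n(u(\tau))=0\}.$$
Each condition $u_j(\tau)=0$ defines a finite union of hyperplanes. By monotonicity, $\mathrm{Odd}_n(u(\tau))=0$ holds exactly when, for some zero $v$ of $\mathrm{Odd}_n$, we have $u_j(\tau)=0$ for every $j$ with $v_j=0$. So $Z$ is closed, and $L$ is open.

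**(5) No open automaton recognises it.** Let $m=n^2$. Fix a listing $\sigma$ of the computation on $1^n$ with $W\ge2m$ and $|\sigma|=2^{O(n^\epsilon\log n)}$. Put $\theta_j=(j-1)/W$ and $\eta=1/(3W)$. Given $v\in\{0,1\}^m$, set $v_j=0$ for $j>m$, and time the first row by
$$\tau_j=\theta_j\quad(j\le m),\qquad\tau_{m+j}=1+\theta_j+\eta v_j\quad(j\le W-m).$$
Extend this timing with period 2. The result is a grid word with $u(\tau)=v$. It belongs to $L$ exactly when $\mathrm{Odd}_n(v)=1$.

Every time stamp is an integer, plus some $\theta_j$, plus either 0 or $\eta v_j$. If two positions have different indices $j$, their difference stays strictly between the same consecutive integers for all $v$. If they have the same index, their difference is a fixed integer plus $0$ or $\pm\eta v_j$. As a function of $v$, every strict guard is therefore a constant or a single variable $v_j$.

If an open automaton agreed with $L$ on strict words, Lemma 2.1 would give monotone circuits for $\mathrm{Odd}_n$ of size $|\sigma|^{O(1)}=2^{O(n^\epsilon\log n)}$. Since $\epsilon<\kappa$, this contradicts Theorem 5.2. ∎

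## 6. Conclusion

Openness and partial adjacency were studied in [13] as separate restrictions on satisfiability checking. Over finite timed words they are linked. Under partial adjacency, topological openness is decidable and is always witnessed by an automaton with strict guards. This witness can be lost after a single disjunction of formulae with opposite directions of adjacency. Open TPTL itself misses some open properties of MITL.

Two questions remain. The number of variables in Theorem 3.1 comes from Higman's lemma, and we have not determined how it must grow with the formula. Also, Theorem 4.1(3) concerns forward automata. We do not know whether a fixed number of variables suffices for partially adjacent formulae when the automaton may move in both directions.
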